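\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{protocol}{Protocol}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mB}{\mathsf{B}}
\newcommand{\mG}{\mathsf{G}}
\newcommand{\mH}{\mathsf{H}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\VOLE}{\mathrm{VOLE}}
\newcommand{\tab}{\mathrm{tab}}

\begin{document}

\title{On the Secure Computation Capacity of the Degraded Wiretapped Binary Erasure Channel}
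\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and Bob, both honest-but-curious, evaluate many instances of a finite function over a degraded wiretapped binary erasure channel with public discussion. Only Bob receives the values. For every input distribution, their data must stay private from each other and from an eavesdropper Eve. The secret key capacity $C_S$ of the channel and Bob's erasure probability $\epsilon_1$ each give an upper bound on the rate. We show that, for every fixed nontrivial function, the smaller bound is asymptotically the capacity as $C_S/\epsilon_1$ tends to zero or to infinity, even if Eve colludes with either user. At all other ratios it is the capacity up to a factor that depends only on the function. In particular, oblivious transfer (OT) under collusion, whose capacity had been suspected to be zero, has asymptotically the same capacity as OT without collusion in both limits. The scheme relies on Eve's uncertainty about Bob's erasure pattern. For 1-of-$N$ bit OT without collusion, we find the exact capacity when she is told this pattern. As $C_S/\epsilon_1\to0$, it is smaller by a factor of $1+\log_2N$.
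\end{abstract}

\section{Introduction}
\label{sec:intro}

Two users who do not trust each other may want to compute a function of their data while revealing nothing beyond its value. A noisy channel makes this possible with information-theoretic security, since it yields oblivious transfer (OT)~\cite{CK88}, and OT yields every function~\cite{Kilian88}. This is the main reason for studying OT capacity~\cite{AC13,SC26}. The OT capacity does not, however, determine the rate at which a given function can be computed. The usual reductions spend OTs in proportion to the size of a circuit or a truth table, while the general converses~\cite{WW14} charge only for entropy. Wang and Ishwar~\cite{WI09} defined the secure computation capacity of a channel. For the binary erasure channel (BEC) they found it for 1-of-$N$ OT, and gave a lower bound for other functions.

Mishra, Dey, Prabhakaran and Diggavi added an eavesdropper, Eve. They determined the string OT capacity when Bob and Eve see independent erasures~\cite{MDPD17}, both when Eve acts alone (1-privacy) and when she may collude with Alice or Bob (2-privacy). In~\cite{MDPD15} they considered the degraded channel, where Bob's output of a BEC($\epsilon_1$) passes through a BEC($\epsilon_2$) to Eve. Here Eve learns part of the noise on which OT depends. They proved the upper bound $\min\{C_S,\epsilon_1\}$, where
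\[
C_S:=\epsilon_2(1-\epsilon_1)
\]
is the secret key capacity, and achieved $\min\{C_S/3,\epsilon_1\}$ with 1-privacy. Pei, Kang and Liu~\cite{PKL22} closed this gap by protecting Bob's single choice bit with one bit of key.

That solution does not give the rate of secure computation over this channel. For a general function Bob has a new input in every instance, and encrypting all of these takes key at a positive rate. Under collusion a key is of no use at all, because Alice knows it. Indeed, it was suspected that the 2-private OT capacity of the degraded channel is zero~\cite[footnote~5]{MDPD17}.

Here we show that both terms of the upper bound of~\cite{MDPD15} are asymptotically tight for \emph{every} finite function whose value goes to Bob, even with 2-privacy. Suppose that, in the worst case, the value takes $\alpha$ bits to describe and leaves $\beta>0$ bits of Alice's input hidden. Then the capacity is
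\[
(1-o(1))\min\{C_S/\alpha,\ \epsilon_1/\beta\}
\]
as $C_S/\epsilon_1$ tends to $0$ or to $\infty$. Neither the length of Bob's input nor the complexity of the function appears in the leading term. The first limit includes $\epsilon_2\to0$, where Eve sees almost all that Bob sees. The second includes $\epsilon_1\to0$ with $\epsilon_2$ fixed, and to our knowledge it is new even without an eavesdropper. We also determine, for 1-of-$N$ bit OT, what is lost when Eve knows Bob's noise completely.

The closest techniques are OT combiners and correlation extractors~\cite{HIKN08,IKOS09,BGMN18}. These turn slightly leaky OT into secure OT at a constant rate, so positivity is the lesser part of our result. They lose a constant factor, and so does the passage from OT to a general function. We avoid both losses by never generating bit OTs. Instead we draw a long matrix-vector correlation directly from the erasure pattern.

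Section~\ref{sec:problem} defines the problem and Section~\ref{sec:results} states the results. Section~\ref{sec:ach} gives the scheme. The remaining proofs are in the appendices.

\section{Problem Statement}
\label{sec:problem}

Alice's channel input is a bit $X$. Bob receives $Y$, which is the erasure symbol $\bot$ with probability $\epsilon_1$ and is $X$ otherwise. Eve receives $Z$, which is $\bot$ with probability $\epsilon_2$ and is $Y$ otherwise. All erasure events are independent, $0<\epsilon_1<1$ and $0<\epsilon_2\le1$. There is also an unlimited noiseless public channel, which Eve reads. All users are honest-but-curious. Logarithms are to base 2.

Fix a function $f:\cK\times\cU\to\cW$ on finite sets. Alice holds $K^m\in\cK^m$, Bob holds $U^m\in\cU^m$, and Bob wants $W^m$, where $W_i=f(K_i,U_i)$. We apply $f$ to tuples coordinatewise. The \emph{cell} of $(u,w)$ is the set $\{k:f(k,u)=w\}$, when it is nonempty. Define
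\[
\alpha:=\log\max_u|f(\cK,u)|,\quad
\beta:=\log(\text{largest cell size}).
\]
We assume throughout that the maps $f(k,\cdot)$, $k\in\cK$, are distinct. This loses nothing, since Alice can merge inputs that have the same map. We also assume that $f$ is \emph{nontrivial}, meaning that $\beta>0$. Otherwise Bob always learns $K$, and the task is just secret message transmission. These assumptions give $\alpha\ge1$.

For example, 1-of-$N$ bit OT, denoted $\OT_N$, has $k\in\{0,1\}^N$, $u\in\Z_N$ and $f(k,u)=k_u$. So $\alpha=1$ and $\beta=N-1$.

\begin{definition}
In an $(n,m)$-\emph{protocol}, Alice uses the noisy channel $n$ times. Before, between and after these uses, Alice and Bob may exchange finitely many public messages. Each transmission is a function of what its sender holds at that time. At the end, Bob outputs an estimate $\hat W^m$.
\end{definition}

\begin{definition}
Let $\bF$ be the public transcript, and let $R_A,R_B$ be the independent private randomness of Alice and Bob. The \emph{final views} are
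\begin{align*}
V_A&:=(K^m,R_A,X^n,\bF),\\
V_B&:=(U^m,R_B,Y^n,\bF),\\
V_E&:=(Z^n,\bF).
\end{align*}
\end{definition}

\begin{definition}
A rate $R$ is \emph{achievable with 2-privacy} if there are $(n,m)$-protocols such that, as $n\to\infty$, we have $m/n\to R$ and
\begin{align}
P[\hat W^m\ne W^m]&\to0,\label{eq:c1}\\
I(K^m;V_B,V_E\mid U^m,W^m)&\to0,\label{eq:c2}\\
I(U^m;V_A,V_E\mid K^m)&\to0,\label{eq:c3}\\
I(K^m,U^m;V_E)&\to0,\label{eq:c4}
\end{align}
uniformly over all distributions of $(K^m,U^m)$. For \emph{1-privacy}, $V_E$ is omitted from \eqref{eq:c2} and \eqref{eq:c3}. The \emph{capacities} $C_{2P}(f)$ and $C_{1P}(f)$ are the suprema of the respective achievable rates.
\end{definition}

String OT as defined in~\cite{MDPD15,MDPD17} is $\OT_2$ under one particular input distribution, in which all the $U_i$ are equal. So every rate achievable for $\OT_2$ is achievable for string OT.

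\section{Summary of Results}
\label{sec:results}

Our main result is the following.

\begin{theorem}
\label{thm:main}
For every nontrivial $f$ and every $\delta\in(0,1)$, there is a constant $M=M(f,\delta)$ such that, for all $\epsilon_1,\epsilon_2$,
\begin{align}
C_{2P}(f)&\ge\min\Big\{(1-\delta)\frac{C_S}{\alpha},\ \frac{\epsilon_1}{M}\Big\},\label{eq:low1}\\
C_{2P}(f)&\ge\min\Big\{\frac{C_S}{M},\ (1-\delta)\frac{\epsilon_1}{\beta}\Big\},\label{eq:low2}\\
C_{2P}(f)&\le C_{1P}(f)\le\min\Big\{\frac{C_S}{\alpha},\ \frac{\epsilon_1}{\beta}\Big\}.\label{eq:up}
\end{align}
\end{theorem}

Since $M$ does not depend on the channel, we get:

\begin{corollary}
\label{cor:limit}
Fix a nontrivial $f$. The ratio of $C_{2P}(f)$ to $\min\{C_S/\alpha,\epsilon_1/\beta\}$ tends to $1$ as $C_S/\epsilon_1\to0$, and also as $C_S/\epsilon_1\to\infty$. Over all channels, it is bounded below by a positive constant that depends only on $f$.
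\end{corollary}

In particular, the 2-private string OT capacity is within an absolute constant factor of $\min\{C_S,\epsilon_1\}$, and is asymptotically equal to it in both limits. For comparison without an eavesdropper ($\epsilon_2=1$), the general protocol of~\cite{WI09} has rate $\epsilon_1/((|\cU|-1)\lceil\log|\cW|\rceil)$ for small $\epsilon_1$. Corollary~\ref{cor:limit} shows that the right denominator as $\epsilon_1\to0$ is $\beta$, which is at most $\log|\cK|$.

When $\epsilon_2$ is small, Eve's erasure pattern differs from Bob's in few positions. The next theorem shows that this small difference matters.

\begin{theorem}
\label{thm:pattern}
Suppose that the set of positions erased for Bob is added to $V_E$. Then, for all $N\ge2$ and all $\epsilon_1,\epsilon_2$, the 2-private capacity of $\OT_N$ is zero, and its 1-private capacity is
\[
\min\Big\{\frac{C_S}{1+\log N},\ \frac{\epsilon_1}{N-1}\Big\}.
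\]
\end{theorem}

Revealing the pattern does not change the secret key capacity. Yet, by Corollary~\ref{cor:limit}, it divides the 1-private capacity of $\OT_N$ by $1+\log N$ in the limit $C_S/\epsilon_1\to0$.

We do not determine the exact capacity at intermediate values of $C_S/\epsilon_1$, and our constant $M$ is very large. Our last result shows that \eqref{eq:up} is not the capacity in general, and that $M$ must sometimes be exponential in the input length.

\begin{theorem}
\label{thm:ip}
Let $f$ be the inner product on $\F_2^j\times\F_2^j$, for which $\alpha=1$ and $\beta=j$. Then
\[
C_{1P}(f)\le\frac{C_S}{j}\Big(3+\log\Big(1+\frac{\epsilon_1}{C_S}\Big)\Big).
\]
\end{theorem}

Section~\ref{sec:ach} proves \eqref{eq:low1} and \eqref{eq:low2}. The bound \eqref{eq:up} follows from known arguments, which are given in Appendix~\ref{app:conv}. Theorems~\ref{thm:pattern} and~\ref{thm:ip} are proved in Appendix~\ref{app:pattern}.

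\section{Achievability of Theorem~\ref{thm:main}}
\label{sec:ach}

We first describe the ideas. In the protocols of~\cite{MDPD15,PKL22}, Bob announces a set of unerased positions and a set containing erased ones, and Eve can tell which is which. Here he announces only blocks in which the two kinds are mixed.

Consider a block in which Bob misses $b$ bits and Eve misses about $t$ more. Alice announces $b-d$ random parities of the block. This leaves Bob with $d$ bits of uncertainty and Eve with about $d+t$. So Bob knows about $t$ linear equations on a vector that looks uniform to Eve. Which equations he knows depends on which of Eve's erased positions he received. There are about $\binom{b+t}{t}$ possibilities, and even Alice and Eve together cannot tell them apart. For large $b$, the equations are therefore almost uniformly random to them. The result is a private matrix-vector correlation of size $t\times d$. It uses about $t$ bits of secrecy, however large $d$ is. With other parameters, the same protocol uses exactly $d$ of Bob's erasures, however large $t$ is.

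A small fraction of the blocks leak, and the users do not know which. A second protocol removes this leakage at almost no cost in rate, by enlarging whichever of $t$ and $d$ is free. A third protocol computes $f$, again charging the size of its truth table to the free dimension.

Fix $\delta\in(0,1/10)$. We prove \eqref{eq:low1} and \eqref{eq:low2} with $10\delta$ in place of $\delta$.

\subsection{From erasures to matrix-vector correlations}

\begin{protocol}
\label{prot:blocks}
The parameters are positive integers $t$, $d$ and $b\ge d$, and a real number $h>0$. Let $g=\lceil h/\epsilon_2\rceil$ and
\begin{equation}
L_n=\Big\lfloor(1-\delta)\,n\min\Big\{\frac{C_S}{h+1},\frac{\epsilon_1}{b}\Big\}\Big\rfloor.\label{eq:Ln}
\end{equation}
\begin{description}
\item[\textbf{Alice}] Sends $n$ independent uniform bits over the channel.
\item[\textbf{Bob}] Chooses, uniformly at random, $L_n$ disjoint sets of positions, called \emph{blocks}, each with $b$ erased and $g$ unerased positions. If this is impossible, he aborts. He announces the blocks, and his erasure pattern outside them.
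\end{description}
The remaining steps are run independently in each block. There, $X\in\F_2^{b+g}$ denotes the transmitted bits, $E$ the set of positions erased for Bob, and $\overline E$ its complement. Subscripts select entries of vectors and columns of matrices.
\begin{description}
\item[\textbf{Bob}] Announces a uniform $t\times(b+g)$ binary matrix $\mH$. He also announces a $b\times(b+g)$ binary matrix $\mG$, uniform among those with $\mG_E$ invertible.
\item[\textbf{Alice}] Computes $r=\mH X$ and $\binom{\sigma}{v}=\mG X$, where $v$ consists of the last $d$ bits. She announces $\sigma$ and keeps $(v,r)$.
\item[\textbf{Bob}] Lets $\mA$ be the last $d$ columns of $\mH_E\mG_E^{-1}$, and computes
\[
y=\mH_{\overline E}X_{\overline E}+\mH_E\mG_E^{-1}\Big(\tbinom{\sigma}{0}+\mG_{\overline E}X_{\overline E}\Big).
\]
\end{description}
\end{protocol}

Solving $\mG X=\binom{\sigma}{v}$ for $X_E$ shows that, in every block,
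\begin{equation}
y=r+\mA v.\label{eq:corr}
\end{equation}
Since $g\le(h+1)/\epsilon_2$, the probability of an abort is exponentially small in $n$.

All erasure patterns compatible with Bob's first announcement have the same number of erasures. They are therefore equally likely given that announcement. We condition on the announcement from now on. The blocks are then independent of each other and of the other positions, and in each block $E$ is a uniform $b$-subset.

\begin{lemma}
\label{lem:blocks}
There are thresholds $t_0(\delta)$, $b_0(\delta,t,d)$ and $h_0(\delta,t,d)$, not depending on the channel, with the following property. Suppose that either
\begin{enumerate}
\item[(i)] $t\ge t_0$, $h=(1+\delta)t$ and $b\ge b_0$, or
\item[(ii)] $b=d$ and $h\ge h_0$.
\end{enumerate}
Then each block can be marked \emph{safe} or \emph{unsafe}, using only the variables of that block and an auxiliary coin, so that it is unsafe with probability at most $\delta/2$. Given that it is safe:
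\begin{enumerate}
\item[(S1)] $v$ is uniform and independent of the joint view of Bob and Eve;
\item[(S2)] $\mA$ is uniform and independent of the joint view of Alice and Eve;
\item[(S3)] $(\mA,v,r)$ is uniform and independent of Eve's view.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:blocks}. The marks are used only in the analysis.

A block can be applied to chosen inputs in the standard way~\cite{Beaver95}. Suppose Alice has $x\in\F_2^d$ and Bob has $\mB\in\F_2^{t\times d}$. One of them, the \emph{masker}, also has $z\in\F_2^t$. Alice announces $\tilde x=x+v$ and Bob announces $\tilde\mB=\mB+\mA$. They form the shares
\[
s_A=r+\tilde\mB v,\qquad s_B=y+\mB\tilde x,
\]
which add up to $\mB x$ by \eqref{eq:corr}. The masker announces its share plus $z$. The other user, the \emph{receiver}, thus obtains $\mB x+z$. We call this a \emph{block evaluation}.

\subsection{Removing the leakage}

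Let $q$ be an even power of 2 with $\sqrt q-1\ge2/\delta$. We identify $\F_q$ with $\F_2^{\log q}$ as a vector space over $\F_2$. For any $D$, we realize two primitives.
\begin{itemize}
\item $\IP(q,D)$, the inner product: Alice has $a\in\F_q^D$, Bob has $c\in\F_q^D$, and \emph{Bob} obtains $\langle a,c\rangle$.
\item $\VOLE(q,D)$, vector oblivious linear evaluation: Alice has $a\in\F_q$, Bob has $c,c'\in\F_q^D$, and \emph{Alice} obtains $ac+c'$.
\end{itemize}

As in~\cite{HIKN08,IKOS09,BGMN18}, we use packed secret sharing on algebraic curves~\cite{FY92,CC06}. Packing the two users' inputs equally would halve the rate, because degrees add under multiplication. So we pack Bob's inputs in small groups. Similar alignment ideas are used in private information retrieval~\cite{JSJ19,MKH24}.

We need the following facts. For each $j\ge1$ there is a curve over $\F_q$ with genus $\gamma\le q^{j/2}$ and at least $(\sqrt q-1)q^{j/2}$ rational points~\cite{GS96}. Fix a rational point $P_\infty$. Let $\cL(s)$ be the space of functions on the curve that have no pole except one of order at most $s$ at $P_\infty$. Then~\cite{Stich09}:
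\begin{enumerate}
\item[(C1)] a product of elements of $\cL(s)$ and $\cL(s')$ lies in $\cL(s+s')$;
\item[(C2)] a nonzero element of $\cL(s)$ has at most $s$ zeros;
\item[(C3)] for any set $\mathcal P$ of at most $s-2\gamma$ rational points other than $P_\infty$, evaluation maps $\cL(s)$ onto $\F_q^{\mathcal P}$.
\end{enumerate}
Call the numbers $L=(\sqrt q-1)q^{j/2}/2$ \emph{admissible}. The corresponding curve has $\gamma\le\delta L$ and at least $2L$ rational points. For admissible $L>1/\delta$, put
\begin{gather*}
J=\lfloor(1-8\delta)L\rfloor,\quad T=\lfloor\delta L\rfloor,\quad\ell=\lceil1/\delta\rceil,\\
s_1=J+T+2\gamma,\quad s_2=\lceil J/\ell\rceil+T+2\gamma.
\end{gather*}
Then
\begin{equation}
s_1+s_2\le(1-\delta)L+1<L.\label{eq:deg}
\end{equation}
Fix distinct rational points $P_1,\dots,P_L,Q_1,\dots,Q_J$ other than $P_\infty$. Partition $\{1,\dots,J\}$ into groups $\cI_1,\dots,\cI_\ell$ of size at most $\lceil J/\ell\rceil$.

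\begin{protocol}
\label{prot:comb}
This protocol uses $L$ blocks to realize $J$ instances of a primitive, with inputs indexed by $i$. Every function below is chosen independently and uniformly, subject to the stated constraints. The index $\lambda$ runs over $1,\dots,\ell$.

\smallskip\noindent
For $\IP(q,D)$, take $t=\log q$ and $d=\ell D\log q$.
\begin{description}
\item[\textbf{Alice}] Picks $\phi_\lambda\in\cL(s_1)^D$ with $\phi_\lambda(Q_i)=a_i$ for $i\in\cI_\lambda$, and $\phi_\lambda(Q_i)=0$ for all other $i$. She also picks $\chi\in\cL(s_1+s_2)$ vanishing at every $Q_i$.
\item[\textbf{Bob}] Picks $\psi_\lambda\in\cL(s_2)^D$ with $\psi_\lambda(Q_i)=c_i$ for $i\in\cI_\lambda$. With one block evaluation per point, he obtains the values at $P_1,\dots,P_L$ of
\[
\theta=\textstyle\sum_\lambda\langle\phi_\lambda,\psi_\lambda\rangle+\chi.
\]
He recovers $\theta$ and outputs $\theta(Q_i)$ for each $i$.
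\end{description}

\smallskip\noindent
For $\VOLE(q,D)$, take $d=\log q$ and $t=\ell D\log q$.
\begin{description}
\item[\textbf{Bob}] Picks $\psi_\lambda$ as above. He also picks $\chi_\lambda\in\cL(s_1+s_2)^D$ with $\chi_\lambda(Q_i)=c'_i$ for $i\in\cI_\lambda$.
\item[\textbf{Alice}] Picks $\phi\in\cL(s_1)$ with $\phi(Q_i)=a_i$ for all $i$. With one block evaluation per point, she obtains the values at $P_1,\dots,P_L$ of $\theta=(\theta_1,\dots,\theta_\ell)$, where
\[
\theta_\lambda=\phi\psi_\lambda+\chi_\lambda.
\]
She recovers $\theta$ and outputs $\theta_\lambda(Q_i)$ for $i\in\cI_\lambda$.
\end{description}
\end{protocol}

In both cases, the value of $\theta$ at a point has the form $\mB x+z$. Here $x$ lists the values of Alice's functions $\phi$, the binary matrix $\mB$ is determined by the values of Bob's functions $\psi$, and $z$ lists the values of $\chi$.

We say that a protocol is \emph{perfect outside} an event $\cE$ if $\cE$ is independent of the inputs and the following holds given its complement. The outputs are correct, and the law of each of $(V_A,V_E)$, $(V_B,V_E)$ and $V_E$ depends on the inputs only through the inputs and outputs of the users in that coalition.

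\begin{lemma}
\label{lem:comb}
Suppose the parameters satisfy (i) or (ii) of Lemma~\ref{lem:blocks}. Then Protocols~\ref{prot:blocks} and~\ref{prot:comb} realize $(1-8\delta-o(1))L_n$ instances of the primitive, perfectly outside an event of probability $2^{-\Omega(\sqrt n)}$.
\end{lemma}

The proof is in Appendix~\ref{app:comb}.

\subsection{Computing the function}

We now compute $p$ instances of $f$, with inputs $k\in\cK^p$ and $u\in\cU^p$, from one instance of a primitive. The rate will depend on $q$, but $D$ may be as large as we like.

With $\IP$ this is a table lookup. Suppose $q\ge2^{p\alpha}$. For each $u'\in\cU^p$, fix an encoding of $f(\cK^p,u')$ by distinct elements of $\F_q$. Alice's vector lists the encodings of $f(k,u')$ for all $u'$, and Bob's vector is the indicator of $u$.

With $\VOLE$ we want Alice to supply only about $p\beta$ bits, which are in general too few to describe $k$. She will supply a hash of $k$, and obtain a relabelled part of the truth table, in the spirit of~\cite{CDG87,IKMOP13}.

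Assign the elements of $\cK^p$ independently and uniformly to $2^{\lceil p\beta\rceil}$ \emph{bins}. A cell of the $p$-fold function has at most $2^{p\beta}$ elements. So it has $p$ or more elements in a given bin with probability at most $1/p!$. There are $2^{O(p)}$ pairs of a cell and a bin. Hence, for $p\ge p_0(f)$, we can fix an assignment in which every cell meets every bin in at most $p$ elements.

For each $u$, number the elements of each such intersection. This gives $\mathrm{ind}_u(k')\in\Z_p$ such that the map $k'\mapsto(f(k',u),\mathrm{ind}_u(k'))$ is injective on each bin.

\begin{protocol}
\label{prot:fun}
Let $q\ge p2^{\lceil p\beta\rceil}$. Encode the pairs consisting of a bin and a shift $\rho\in\Z_p$ by distinct elements of $\F_q$.
\begin{description}
\item[\textbf{Bob}] Picks a uniform permutation $\pi$ of $\cW^p\times\Z_p$. If $a$ encodes a bin and a shift $\rho$, he lets $\tab(a)$ be the list of the labels
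\[
\pi\big(f(k',u),\ \mathrm{ind}_u(k')+\rho\big),\quad k'\text{ in the bin},
\]
written as a vector of a fixed length $D'$ over $\F_q$. For other $a$, he sets $\tab(a)=0$. He interpolates $\tab(a)=\sum_{j=0}^{q-1}e_ja^j$. He picks uniform $\mu_1,\dots,\mu_{q-1}\in\F_q^{D'}$, and sets $\mu_0=\mu_q=0$.
\item[\textbf{Alice}] Picks a uniform $\rho\in\Z_p$, and lets $a$ encode $\rho$ and the bin of $k$. From one instance of $\VOLE(q,qD')$ she obtains
\[
o_j=e_j+\mu_j+a\mu_{j+1},\quad0\le j<q.
\]
She computes $\sum_ja^jo_j=\tab(a)$ and announces the label of $k$.
\item[\textbf{Bob}] Applies $\pi^{-1}$ to this label and outputs the first component.
\end{description}
\end{protocol}

The telescoping sum is the oblivious polynomial evaluation of~\cite{NP06}.

\begin{lemma}
\label{lem:fun}
For a suitable $D=D(f,p,q)$, one can compute $p$ instances of $f$ with no error and perfect 2-privacy from one ideal instance of either
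\begin{enumerate}
\item[(a)] $\IP(q,D)$, if $q\ge2^{p\alpha}$, or
\item[(b)] $\VOLE(q,D)$, if $p\ge p_0(f)$ and $q\ge p2^{\lceil p\beta\rceil}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the table lookup. For (b), Protocol~\ref{prot:fun} is clearly correct, and we check the three views.
\begin{itemize}
\item For fixed $a$ and $\tab$, the vector $(o_1,\dots,o_{q-1})$ is a bijective function of $(\mu_1,\dots,\mu_{q-1})$, so it is uniform. Together with $a$ and $\tab(a)$, it determines $o_0$. Whatever $u$ is, $\tab(a)$ lists a uniformly random injection of the bin into $\cW^p\times\Z_p$. So Alice and Eve learn nothing about $u$.
\item Bob and Eve see only $f(k,u)$ and $\mathrm{ind}_u(k)+\rho$ in addition to Bob's own variables. The latter is uniform.
\item Eve alone sees one label, which is uniform because $\pi$ is.\qedhere
\end{itemize}
\end{proof}

\subsection{The rate}

Replace the ideal instances in Lemma~\ref{lem:fun} by those of Lemma~\ref{lem:comb}, and let $\cE$ be the exceptional event. Outside $\cE$, what a coalition sees in Protocols~\ref{prot:blocks} and~\ref{prot:comb} can be generated from its inputs to, and outputs from, the ideal instances. So the combined protocol computes $f$ perfectly outside $\cE$.

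The error probability is thus at most $P[\cE]$. Since $\cE$ is independent of the inputs, each of the quantities in \eqref{eq:c2}--\eqref{eq:c4} can only increase when we condition on the indicator of $\cE$. Each is therefore at most $P[\cE]\,m\log(|\cK||\cU|)$, which tends to zero. By \eqref{eq:Ln}, the rate
\begin{equation}
(1-8\delta)(1-\delta)\,p\,\min\Big\{\frac{C_S}{h+1},\frac{\epsilon_1}{b}\Big\}\label{eq:rate}
\end{equation}
is achievable with 2-privacy. It remains to choose the parameters, none of which will depend on the channel.

For \eqref{eq:low1}, use $\IP$ and case (i). Take $q=2^t$ with $t$ even, $p=\lfloor t/\alpha\rfloor$ and $h=(1+\delta)t$. As $t\to\infty$, the coefficient of $C_S$ in \eqref{eq:rate} tends to
\[
\frac{(1-8\delta)(1-\delta)}{(1+\delta)\alpha}>\frac{1-10\delta}{\alpha}.
\]
Fix a sufficiently large $t\ge t_0(\delta)$. This determines $D$, then $d$, and then $b=\max\{d,b_0(\delta,t,d)\}$. The coefficient of $\epsilon_1$ is now a positive constant depending only on $f$ and $\delta$.

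For \eqref{eq:low2}, use $\VOLE$ and case (ii). Take $q=2^d$ with $d$ even and $b=d$. Let $p$ be the largest integer with $p2^{\lceil p\beta\rceil}\le q$. Then $p/d\to1/\beta$ as $d\to\infty$. So, for a large fixed $d$, the coefficient of $\epsilon_1$ in \eqref{eq:rate} exceeds $(1-10\delta)/\beta$. This determines $D$, then $t$, and then $h=h_0(\delta,t,d)$. The coefficient of $C_S$ is again a positive constant depending only on $f$ and $\delta$. This proves both lower bounds.

\appendices

\section{Proof of Lemma~\ref{lem:blocks}}
\label{app:blocks}

Work in one block, and let $\Omega\supseteq E$ be the set of positions erased for Eve. Then $\tau:=|\Omega|-b$ is binomial with parameters $g$ and $\epsilon_2$. Its mean lies in $[h,h+1]$, and its variance is at most $h+1$.

Given $\Omega$, the set $E$ is a uniform $b$-subset of $\Omega$. Every $E$ allows the same number of matrices $\mG$. This has two consequences.
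\begin{enumerate}
\item[(F1)] Given $\Omega$, the pair $(E,\mG)$ is distributed as an independent uniform pair conditioned on $\mG_E$ being invertible. This event has probability $\prod_{i=1}^b(1-2^{-i})>1/4$.
\item[(F2)] Given $(\Omega,\mG,\mH)$, the set $E$ is uniform among the $b$-subsets of $\Omega$ for which $\mG_E$ is invertible.
\end{enumerate}
Also, $X$ is uniform and independent of $(E,\Omega,\mG,\mH)$.

Call a list of vectors in $\F_2^j$ \emph{$\nu$-balanced} if every vector of $\F_2^j$ makes up a fraction between $(1-\nu)2^{-j}$ and $(1+\nu)2^{-j}$ of it. We will use the following elementary fact.
\begin{enumerate}
\item[(F3)] Fix $j$ and $i$. Draw $i$ entries in order, without replacement, from a $\nu$-balanced list. If $\nu<1$ is small enough and the list is long enough, then the probabilities of any two outcomes in $(\F_2^j)^i$ have ratio at least $1-\delta/4$.
\end{enumerate}
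Indeed, each outcome has probability $(1+o(1))2^{-ij}$ as $\nu\to0$ and the length grows. The bound on the ratio is preserved by conditioning on a set of outcomes.

In each of the two cases, we will call certain triples $(\Omega,\mG,\mH)$ \emph{regular}, and prove:
\begin{enumerate}
\item[(R1)] The triple is regular with probability at least $1-\delta/4$.
\item[(R2)] Given a regular triple, every value of $\mA$ has probability at least $(1-\delta/4)2^{-td}$.
\item[(R3)] For a regular triple, the $b+t$ rows of $\mG_\Omega$ and $\mH_\Omega$ are linearly independent.
\end{enumerate}

\emph{Case (i).} By Chebyshev's inequality, for large $t$,
\begin{equation}
(1+\delta/2)t\le\tau\le3t\label{eq:tau}
\end{equation}
fails with probability at most $12/(\delta^2t)$. Fix an $\Omega$ satisfying \eqref{eq:tau}.

Let $\cN\subseteq\F_2^\Omega$ be the kernel of the first $b-d$ rows of $\mG_\Omega$. Since $\mG_\Omega$ has rank $b$, the space $\cN$ has dimension $d+\tau$. We can choose, as a function of $(\Omega,\mG)$, a matrix $\Gamma$ whose columns form a basis of $\cN$ and such that
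\[
\mG_\Omega\Gamma=\begin{pmatrix}0&0\\ I_d&0\end{pmatrix}.
\]
The last $\tau$ columns of $\Gamma$ then form a basis of $\ker\mG_\Omega$. Write $\mH_\Omega\Gamma=(\mH_1\ \mH_2)$, where $\mH_2$ has $\tau$ columns. Call the triple regular if \eqref{eq:tau} holds, $\mH_2$ has rank $t$, and the list of rows of $\Gamma$ is $\nu$-balanced. Here $\nu$ is chosen so that (F3) applies with $j=d+\tau$ and $i=\tau$, for every $\tau\le3t$.

The matrix $\mH_2$ is uniform, so its rank is below $t$ with probability at most $2^{t-\tau}\le2^{-\delta t/2}$. Choose $t_0$ so that $12/(\delta^2t)+2^{-\delta t/2}\le\delta/8$ for $t\ge t_0$.

Whether the rows of $\Gamma$ are balanced depends only on $\cN$, because a change of basis permutes $\F_2^{d+\tau}$. Suppose for a moment that $\mG$ is uniform. Given that $\cN$ has dimension $d+\tau$, it is then a uniform subspace of that dimension. Such a subspace is the column space of a uniform matrix conditioned on having full column rank, an event of probability above $1/4$. Together with (F1), this bounds the actual probability of imbalance by $16$ times the probability that $b+\tau$ independent uniform vectors in $\F_2^{d+\tau}$ are not $\nu$-balanced. By the law of large numbers, this is at most $\delta/8$ for large $b$. So (R1) holds.

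For (R3), note that
\[
\begin{pmatrix}\mG_\Omega\\ \mH_\Omega\end{pmatrix}
\]
maps onto $\F_2^{b+t}$, because $\mG_\Omega$ is onto and $\mH_\Omega$ maps $\ker\mG_\Omega$ onto $\F_2^t$.

For (R2), fix a regular triple and let $E$ be any $b$-subset of $\Omega$. Write the $\tau$ rows of $\Gamma$ indexed by $\Omega\setminus E$, in any order, as $(\Gamma_1\ \Gamma_2)$ with $\Gamma_2$ square. The matrix $\mG_E$ is invertible exactly when no nonzero vector of $\ker\mG_\Omega$ vanishes on $\Omega\setminus E$. This happens exactly when $\Gamma_2$ is invertible.

In that case, for $\xi\in\F_2^d$, we have $\mA\xi=\mH_\Omega x$, where $x$ is the vector supported on $E$ with $\mG_\Omega x=\binom0\xi$. This vector is $x=\Gamma\binom\xi\zeta$, where $\Gamma_1\xi+\Gamma_2\zeta=0$. Hence
\begin{equation}
\mA=\mH_1+\mH_2\Gamma_2^{-1}\Gamma_1.\label{eq:A}
\end{equation}

Now order the rows at random. By (F2), $(\Gamma_1\ \Gamma_2)$ is a sample of $\tau$ rows of $\Gamma$ without replacement, conditioned on $\Gamma_2$ being invertible. By (F3), for large $b$, its law is pointwise at least $1-\delta/4$ times the uniform law on such matrices. Under the uniform law, $\Gamma_1$ is uniform and independent of $\Gamma_2$. Then \eqref{eq:A} is uniform, since $\mH_2$ has rank $t$. This proves (R2).

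\emph{Case (ii).} Now $\sigma$ is empty and $\mA=\mH_E\mG_E^{-1}$. Consider the list of the columns of $\binom{\mG}{\mH}$ indexed by $\Omega$. Call the triple regular if this list is balanced enough and long enough for (F3) to apply with $j=d+t$ and $i=d$.

By Chebyshev's inequality, $\tau\to\infty$ in probability as $h\to\infty$, uniformly in $\epsilon_2$. Given $E$ and $\Omega$, all but $d$ of the columns are independent and uniform. So (R1) holds for large $h$. A balanced list contains every vector, which gives (R3). By (F2) and (F3), the law of $\binom{\mG_E}{\mH_E}$, with its columns in random order, is at least $1-\delta/4$ times the uniform law on such matrices with $\mG_E$ invertible. Under the uniform law $\mH_E\mG_E^{-1}$ is uniform, which gives (R2).

\emph{Marking the blocks.} A block with an irregular triple is unsafe. A block with a regular triple is marked safe with probability
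\[
\frac{(1-\delta/4)2^{-td}}{P(\mA\mid\Omega,\mG,\mH)},
\]
which is at most 1 by (R2). The block is then safe with probability at least $(1-\delta/4)^2\ge1-\delta/2$. Given that it is safe, $\mA$ is uniform and independent of $(\Omega,\mG,\mH)$. Moreover, $X$ is still uniform and independent of $(E,\Omega,\mG,\mH)$.

The view of Alice and Eve is a function of $(X,\Omega,\mG,\mH)$, so (S2) holds. The view of Bob and Eve is a function of $\sigma$ and $(E,\Omega,\mG,\mH,X_{\overline E})$. Given the latter, $(\sigma,v)$ is uniform, because $\mG_E$ is invertible. So (S1) holds. Eve's view consists of $\sigma$, the triple, and the bits of $X$ outside $\Omega$. Given the last two, $(\sigma,v,r)$ is uniform by (R3). Together with (S2), this gives (S3).\hfill$\square$

\section{Proof of Lemma~\ref{lem:comb}}
\label{app:comb}

Consecutive admissible numbers have ratio $\sqrt q$, so we can choose an admissible $L=\Theta(\sqrt n)$. Run Protocol~\ref{prot:comb} independently on $\lfloor L_n/L\rfloor$ batches of $L$ blocks. This gives the stated number of instances.

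Let $\cE$ be the event that Bob aborts or that some batch has more than $T$ unsafe blocks. It is independent of the inputs, which Protocol~\ref{prot:blocks} does not use. By Hoeffding's inequality, a given batch has more than $T$ unsafe blocks with probability at most $\exp(-\delta^2L/2)$. Thus $P[\cE]=2^{-\Omega(\sqrt n)}$.

By (C1), the components of $\theta$ lie in $\cL(s_1+s_2)$. By (C2) and \eqref{eq:deg}, they are determined by their values at $P_1,\dots,P_L$. The constraints at the points $Q_i$ then make the outputs correct.

For privacy, condition on all the marks, and consider one batch. First consider the evaluation in a safe block, with fixed inputs $(x,\mB,z)$.
\begin{itemize}
\item The masker and Eve get one message from the receiver, either $\tilde x$ or $\tilde\mB$. By (S1) or (S2), it is uniform and independent of their earlier view.
\item The same holds for the first message that the receiver and Eve get from the masker. The second message equals $\mB x+z$ plus the receiver's own share.
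\item The three messages together are a bijective function of $(v,\mA,r)$. By (S3), they are uniform and independent of Eve's earlier view.
\end{itemize}
So a coalition's view of a safe block can be generated from its own inputs and outputs in that block. Its view of an unsafe block can be generated from $(x,\mB,z)$.

Let $\cS$ be the set of points whose blocks are unsafe, so that $|\cS|\le T$. The blocks are independent. Hence a coalition's whole view can be generated from its own functions, the values of all the functions on $\cS$, and, if it contains the receiver, $\theta$.

By (C3) and the choice of $s_1$ and $s_2$, the values on $\cS$ of each of the functions $\phi$, $\psi$ and $\chi$ are uniform, whatever the inputs are. These functions are chosen independently. This settles the case of Eve alone, and that of Eve with the masker.

For Eve with the receiver, the values of $\chi$ on $\cS$ are determined by those of $\theta$, $\phi$ and $\psi$, so we may omit them. Given $\phi$ and $\psi$, the choice of $\chi$ makes $\theta$ uniform subject only to taking the output values at the prescribed points $Q_i$. So $\theta$ is independent of $(\phi,\psi)$, and its law depends only on the outputs. What remains are the values on $\cS$ of the masker's $\phi$ or $\psi$, and these are uniform.\hfill$\square$

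\section{Proof of the Upper Bound in Theorem~\ref{thm:main}}
\label{app:conv}

Clearly $C_{2P}(f)\le C_{1P}(f)$. Consider a 1-private sequence of protocols with positive rate. When $K^m$ and $U^m$ are independent, the probability of an execution is a product of three factors: one depending on $V_A$, one depending on $V_B$, and the channel law $p(y^n|x^n)$. This gives the Markov chains
\begin{equation}
V_A-(X^n,\bF)-V_B,\qquad V_A-(Y^n,\bF)-V_B.\label{eq:markov}
\end{equation}

The first term is the secret key argument of~\cite{MDPD15}. Fix all the $U_i$ to a value $u$ attaining $\alpha$. Choose the $K_i$ independently so that $W_i$ is uniform on $f(\cK,u)$. By \eqref{eq:c1} and \eqref{eq:c4}, $W^m$ is a secret key of $m\alpha$ bits. The secret key capacity with public discussion is $C_S$~\cite{Maurer93,AC93}, so the rate is at most $C_S/\alpha$.

The second term follows the argument of~\cite[Theorem~1]{WW14}. Let the cell $\cK_0$ of $(u,w)$ attain $\beta$, and let $K^m$ be uniform on $\cK_0^m$. Let $P_{u'}$ be the law of the execution when all the $U_i$ equal $u'$. Apply \eqref{eq:c3} with $u'$ uniform and independent of $K^m$. By Pinsker's inequality, the laws of $V_A$ under the different $P_{u'}$ are within $o(1)$ of each other in total variation.

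By \eqref{eq:c1} and \eqref{eq:markov}, some function of $(X^n,\bF)$ equals $(f(K_i,u'))_{i\le m}$ with probability $1-o(1)$ under $P_{u'}$. This event depends only on $V_A$, so it also has probability $1-o(1)$ under $P_u$. The maps $f(k,\cdot)$ are distinct. So a union bound over $u'$ and Fano's inequality give $H(K^m|X^n,\bF)=o(m)$ under $P_u$. Under this law $U^m$ and $W^m$ are constant, and \eqref{eq:c2} gives
\begin{align*}
m\beta-o(1)&\le H(K^m|Y^n,\bF)\\
&\le H(X^n|Y^n)+H(K^m|X^n,\bF)\\
&\le n\epsilon_1+o(m).
\end{align*}
So the rate is at most $\epsilon_1/\beta$.\hfill$\square$

\section{Proofs of Theorems~\ref{thm:pattern} and~\ref{thm:ip}}
\label{app:pattern}

Both converses use the fact that Bob's channel output and the transcript reveal his input.

\begin{lemma}
\label{lem:reveal}
Suppose that distinct pairs $(u,w)$ have distinct cells. Consider a 1-private sequence of protocols with positive rate, and independent uniform inputs. Then each $(U_i,W_i)$ can be guessed from $(Y^n,\bF)$ with error probability $o(1)$, uniformly in $i$. Moreover,
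\begin{equation}
mH(U_1,W_1)\le H(Y^n|V_E)+o(m).\label{eq:reveal}
\end{equation}
This holds whether or not $V_E$ includes Bob's erasure pattern.
\end{lemma}

\begin{proof}
Given $(U^m,W^m)$, the input $K_i$ is uniform on the cell of $(U_i,W_i)$. By \eqref{eq:c2} and Pinsker's inequality, its law given $(V_B,W^m)$ is within $o(1)$ of this in expected total variation. Removing $W^m$ from the conditioning changes the law by at most $2P[\hat W^m\ne W^m]$ in expectation. By \eqref{eq:markov}, the law of $K_i$ given $V_B$ is a function of $(Y^n,\bF)$.

The uniform laws on distinct cells are a fixed positive distance apart. So choosing the nearest one recovers $(U_i,W_i)$ with probability $1-o(1)$. Fano's inequality gives $H(U^m,W^m|Y^n,\bF)=o(m)$. Finally, by \eqref{eq:c4},
\begin{align*}
mH(U_1,W_1)-o(1)&\le H(U^m,W^m|V_E)\\
&\le H(Y^n|V_E)+o(m).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ip}]
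The cells are the whole space and its affine hyperplanes, so Lemma~\ref{lem:reveal} applies. We have $H(U_1,W_1)\ge j$. With $h_2$ denoting binary entropy, each channel use satisfies
\begin{align*}
H(Y|Z)&\le C_S+(C_S+\epsilon_1)\,h_2\Big(\frac{C_S}{C_S+\epsilon_1}\Big)\\
&\le C_S\big(1+\log e+\log(1+\epsilon_1/C_S)\big).
\end{align*}
Substituting in \eqref{eq:reveal} proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pattern}]
\emph{Converse.} Lemma~\ref{lem:reveal} applies to $\OT_N$, with $H(U_1,W_1)=1+\log N$. Alice and Eve together now know $Y^n$. So they can guess $U_1$, and 2-privacy is impossible. Eve alone lacks only the bits that Bob received and she did not, so $H(Y^n|V_E)\le nC_S$. Then \eqref{eq:reveal} gives the first term of the 1-private capacity, and \eqref{eq:up} gives the second.

\emph{Achievability.} We mask the protocol of~\cite{WI09}, using less key than a one-time pad would, as in entropically secure encryption~\cite{DS05}. Let $R$ be below the stated capacity and let $m=\lfloor nR\rfloor$.

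Alice sends $n$ independent uniform bits. Bob chooses uniformly an $m\times N$ array of distinct positions with exactly one unerased position in each row. If this is impossible he aborts, which has exponentially small probability. He announces the array, and the set $\tilde G$ of unerased positions outside it. Let $X_{i,j}$ be the bit at entry $(i,j)$, and let $S_i\in\Z_N$ be the unerased column of row $i$.

Alice announces a uniformly random map $\Phi$ from $\F_2^{\tilde G}$ to $(\Z_N\times\F_2)^m$. Both users compute $(\Delta_i,\Delta_i')_{i\le m}=\Phi(X_{\tilde G})$. For each $i$, Bob announces $S_i-U_i+\Delta_i$. Alice recovers $S_i-U_i$ and announces
\[
K_{i,j}\oplus\Delta'_i\oplus X_{i,\,j+S_i-U_i},\qquad j\in\Z_N.
\]
Bob decodes the bit with $j=U_i$. The other bits are masked by independent bits that were erased for him. The $S_i$ are independent and uniform given what Alice knew before Bob's last message, so she learns nothing about $U^m$.

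For Eve, condition on both erasure patterns, the array and $Z^n$. For some $\eta>0$, except with exponentially small probability, Bob received at least $m(1+\log N)+\eta n$ bits that Eve did not. Consider the map from these bits to
\[
(\Delta_i,\ \Delta'_i\oplus X_{i,S_i})_{i\le m}.
\]
Two distinct arguments collide with probability $(2N)^{-m}$ over $\Phi$ if they differ on $\tilde G$, and never collide otherwise. So this is a universal hash. By the leftover hash lemma~\cite{HILL99}, its value is within $2^{-\eta n/2}$ of uniform, jointly with $\Phi$.

The other bits of the array are uniform and unknown to Eve. Hence, for every input, the last two announcements are exponentially close to uniform and independent of the rest of her view. The inputs take only $2^{O(n)}$ values, so \eqref{eq:c4} follows from the continuity of entropy.
\end{proof}

\end{document}
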